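# Anytime Online Ranking with a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-online ranking, an algorithm sees a random $\lambda$-fraction of the vertices of a tournament. It must then insert the other vertices irrevocably as they arrive in adversarial order. The final ranking can be made $O(1/\lambda)$-competitive for the number of backward edges. This paper asks how good the ranking can be at every moment, measured against the best ranking of the vertices present at that moment. We show that the optimal ratio is $(2+o(1))\ln(1/\lambda)/\lambda$ as $\lambda\to0$, with no dependence on the number of vertices. A simple deterministic algorithm attains it, whereas the pivot algorithm, which is optimal up to constants for the final ranking, has ratio $\Omega(1/\lambda^2)$. We also give a tight high-probability guarantee that holds for all arrival orders and all times at once. If vertices may also depart, the optimal ratio becomes $\Theta(1/\lambda^3)$.

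## 1 Introduction

A leaderboard turns pairwise comparisons, which may be inconsistent, into a single order. The standard formulation is the Feedback Arc Set (FAS) problem in tournaments: order the vertices so that as few edges as possible point backward.

In the online version, vertices arrive one at a time, and the relative order of earlier vertices can never change. The best competitive ratio for $n$ vertices is $\Theta(n)$. Chen et al. (2024) proved this and showed that a sample removes the dependence on $n$. If a uniformly random set $S$ of $\lambda n$ vertices is revealed first, the pivot algorithm is $O(1/\lambda)$-competitive, and this is optimal.

That guarantee compares the algorithm with the optimum of the *whole* tournament. A leaderboard, however, is in use while it grows, and Chen et al. themselves motivate their model by the need for a good ranking throughout. The optimum for the set $W$ of vertices present at a given moment can be far smaller than the final optimum. Nor can their theorem be applied to $W$: the adversary chooses the arrivals after seeing $S$, so $S$ is not a random sample of $W$. It may begin with exactly those parts of the input that the sample misrepresents.

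This leads to the question of this paper: does a sample allow an online ranking to be competitive at all times, and at what price?

### 1.1 Our Contributions

We let the adversary choose both the arrival order and the moment at which the ranking is judged. We call the resulting competitive ratio the *anytime ratio*.

Our main result is that the optimal anytime ratio is

$$\frac{2\ln(1/\lambda)\pm O(\ln\ln(1/\lambda))}{\lambda}.$$

The upper bound (Theorem 1) comes from a deterministic algorithm that needs neither $n$ nor $\lambda$. It sorts vertices by their score against the sample, and pivots only among vertices that the sample cannot tell apart. Its final ranking is still $O(1/\lambda)$-competitive. The lower bound (Theorem 3) applies to all randomized algorithms.

The guarantee also holds with high probability. For all but a $\delta$-fraction of samples, the algorithm has ratio $O(\lambda^{-1}\log(2/(\lambda\delta)))$ on every prefix of every arrival order (Theorem 2). There are exponentially many prefixes, yet $n$ does not appear.

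A new algorithm is needed, because the pivot algorithm has anytime ratio at least $1/(2\lambda^2)$ (Theorem 4). Finally, if online vertices may leave, our algorithm remains optimal up to constants, with ratio $\Theta(1/\lambda^3)$ (Theorem 5). Table 1 summarizes the results.

| Ranking is judged | Upper Bound | Lower Bound |
|---|---|---|
| At the end | $O(1/\lambda)$ (Chen et al. 2024) | $\Omega(1/\lambda)$ (Chen et al. 2024) |
| At any time | $(2+o(1))\frac{\ln(1/\lambda)}{\lambda}$ (Theorem 1) | $(2-o(1))\frac{\ln(1/\lambda)}{\lambda}$ (Theorem 3) |
| At all times, with probability $1-\delta$ | $O(\frac1\lambda\log\frac1{\lambda\delta})$ (Theorem 2) | $\Omega(\frac1\lambda\log\frac1{\lambda\delta})$ (Section 3.4) |
| At any time, with departures | $O(1/\lambda^3)$ (Theorem 5) | $\Omega(1/\lambda^3)$ (Theorem 5) |

Table 1: Optimal ratios for small $\lambda$ and $\delta$. The upper bounds are uniform in $n$. The lower bounds take $n$ large.

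### 1.2 Related Work

Offline, FAS in tournaments has a PTAS (Kenyon-Mathieu and Schudy 2007). Our algorithm combines two simpler rules: pivoting, a 3-approximation (Ailon, Charikar, and Newman 2008), and sorting by score, a 5-approximation (Coppersmith, Fleischer, and Rudra 2010).

Online algorithms with a sample have been studied for the secretary problem (Kaplan, Naori, and Raz 2020), correlation clustering (Lattanzi et al. 2021), and network design and covering (Argue et al. 2022; Hebbar et al. 2026). These results use the optimum at the end of the input as the benchmark. We know of no earlier anytime guarantee for ranking with a sample.

The closest work in technique is by Davies, Moseley, and Newman (2025), on $\ell_p$-norm correlation clustering. They estimate neighborhood distances from the sample and fall back on pivoting where the estimates fail. Their $\ell_\infty$ lower bound uses many gadgets, one of which escapes the sample. We use both ideas in a different form. Our gadget, and our charging of pivoting errors in adversarial order, follow Mathieu, Sankur, and Schudy (2010). Pivoting is known to be vulnerable in dynamic clustering, where an adaptive adversary edits the graph (Cao et al. 2025). In Theorem 4 the graph is fixed in advance.

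## 2 Preliminaries

Let $G=(V,E)$ be a tournament on $n$ vertices, and write $u\to v$ for $(u,v)\in E$. This edge is *backward* in a ranking that puts $v$ before $u$. For $W\subseteq V$, let $\mathrm{OPT}(W)$ be the minimum number of backward edges in a ranking of $G[W]$. Note that $\mathrm{OPT}$ is monotone under inclusion.

**Definition 1** (Semi-online Model; Chen et al. 2024)**.** *The tournament $G$ is fixed first. A uniformly random set $S\subseteq V$ of size $s=\lambda n$ is drawn, and the algorithm ranks $G[S]$. The other vertices then arrive one by one. Each reveals its edges to all earlier vertices and must be inserted into the current ranking.*

We assume $s\ge4$ throughout. When the set of vertices present is $W\supseteq S$, we write $\mathrm{ALG}(W)$ for the number of backward edges in the current ranking. It may depend on the arrival order.

**Definition 2** (Anytime Ratio)**.** *The adversary knows $G$, $S$ and all rankings produced so far. At each step it either releases a vertex or stops. Let $W$ be the set present when it stops. An algorithm has anytime ratio at most $c$ if $\mathbb E[\mathrm{ALG}(W)]\le c\cdot\mathbb E[\mathrm{OPT}(W)]$ for every $G$ and every adversary.*

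We need one fact about sampling.

**Fact 1.** *Let $R$ consist of a fixed set $Z\subseteq V$ together with a uniformly random subset of $V\setminus Z$ of a fixed size that is at least $\mu|V\setminus Z|$, where $0\le\mu\le1$. For every $D\subseteq V$ and $\rho\in[0,1]$, with the convention $0^0=1$,*

$$\mathbb E\big[\rho^{|R\cap D|}\big]\le\exp\big(-(1-\rho)\mu|D|\big).$$

Indeed, each vertex of $D\cap Z$ contributes a factor $\rho\le\exp(-(1-\rho))$. For $D\setminus Z$, the bound is immediate for sampling with replacement. Passing to sampling without replacement cannot increase the expectation of a convex function of the sum (Hoeffding 1963, Theorem 4).

## 3 Anytime Minimum Feedback Arc Set

Section 3.1 describes the algorithm. Sections 3.2 and 3.3 analyze it in expectation and with high probability. Section 3.4 gives the lower bounds.

### 3.1 Algorithmic Framework

The *profile* of a vertex $v$ is a vector indexed by $w\in S$. Its entry is $+1$ if $w\to v$, $-1$ if $v\to w$, and $0$ if $w=v$. The *score* of $v$ is the sum of these entries. A *cell* is a class of vertices with the same profile. Each sampled vertex is alone in its cell.

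**Algorithm 1: Score, Then Pivot**

For each vertex $v$, first those of $S$ and then the others as they arrive:

1. Compute the profile of $v$, and hence its cell.
2. Insert $v$ as a leaf in the binary tree of its cell. At a node $r$, go left if $v\to r$ and right otherwise.
3. Output the cells by increasing score, breaking ties lexicographically by profile. List each cell by the inorder traversal of its tree.

Profiles never change, so neither does the relative order of earlier vertices. For comparison, the *pivot algorithm* of Chen et al. applies Step 2 to a single tree containing all vertices, with $S$ inserted first in random order.

**Definition 3** (Bad Triangles and Length)**.** *A bad triangle is a directed 3-cycle. Let $e=(u,v)\in E$. A vertex $w$ closes $e$ if $v\to w\to u$. It separates $e$ if it closes $e$ or if $u\to w\to v$. Let $t(e)$ be the number of vertices that close $e$. The length $d(e)\ge t(e)$ is the number that separate $e$. Let $t_S(e)$ and $d_S(e)$ count only the vertices in $S$.*

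The quantities $t(e)$ and $d(e)$ refer to all of $G$, including vertices that have not arrived. Every ranking has a backward edge in each bad triangle. Conversely, the next two observations place every backward edge of Algorithm 1 in a bad triangle. The first is the usual property of pivoting.

**Observation 1.** *A backward edge inside a cell forms a bad triangle with the lowest common ancestor of its endpoints. Distinct such edges give distinct triangles.*

*Proof.* An edge between a node and its descendant is forward. So if $(u,v)$ is backward, then $v$ lies to the left and $u$ to the right of their lowest common ancestor $r$. This gives $v\to r\to u$. The triangle determines the edge, because $r$ is its earliest vertex. ∎

**Observation 2.** *A backward edge $e$ between different cells has $t_S(e)\ge1$ and $d_S(e)\le2t_S(e)$.*

*Proof.* Let $e=(u,v)$. Comparing the two profiles entry by entry gives

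$$0\ge\mathrm{score}(v)-\mathrm{score}(u)=2\big(d_S(e)-2t_S(e)\big)+|S\cap\{u,v\}|.$$

This proves the second claim. If $t_S(e)=0$, it also forces $d_S(e)=0$ and $u,v\notin S$. Then $u$ and $v$ would have the same profile. ∎

The structural fact behind our analysis is that every vertex has few short edges.

**Lemma 1.** *In any tournament, for any vertex $u$ and real $r\ge0$, at most $2r+1$ edges leaving $u$ have length at most $r$. Consequently, for $0<\varepsilon\le1$,*

$$\sum_{e\text{ leaving }u}\exp(-\varepsilon d(e))\le3/\varepsilon.$$

*The same holds for the edges entering $u$.*

*Proof.* Let $A$ be the set of heads of these short edges, and assume it is nonempty. Some $v\in A$ has at least $(|A|-1)/2$ in-neighbors in $A$. Each of them separates $(u,v)$, so $|A|\le2r+1$. The sum is therefore at most

$$\int_0^\infty(2r+1)\,\varepsilon\exp(-\varepsilon r)\,dr=2/\varepsilon+1.$$

Reversing all edges gives the last claim. ∎

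### 3.2 The Optimal Anytime Ratio

Let $\ell:=\max\{4,\ln(1/\lambda)\}$. This section proves the following.

**Theorem 1.** *Algorithm 1 has anytime ratio at most $(2\ell+O(\ln\ell))/\lambda$. Moreover, $\mathbb E[\mathrm{ALG}(V)]=O(1/\lambda)\cdot\mathrm{OPT}(V)$ against every adversary that releases all vertices.*

**Notation and Analysis Framework.** We collect all the ways in which the sample misrepresents $G$ into one number $X(S)$, which does not depend on the adversary. Apart from $X(S)$, the algorithm is competitive on every prefix. We then pay for $X(S)$ with $\mathrm{OPT}(S)$, the part of the benchmark that the adversary cannot withhold.

Fix parameters $\alpha,\beta\ge0$, which are used only in the analysis. Let $\alpha_v=\alpha$ for $v\notin S$, and $\alpha_v=\alpha/2$ for $v\in S$. An edge $e=(u,v)$ of $G$ is

- *misjudged* if $t_S(e)\ge1$ and $\lambda d(e)>\min\{\alpha_u,\alpha_v\}+\beta d_S(e)$;
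- *hidden* if $d_S(e)=0$ and $\lambda t(e)>2\alpha$.

Define

$$X(S):=\#\{\text{misjudged edges}\}+\sum_{e\text{ hidden}}t(e),\qquad \Phi_\varepsilon(G):=\sum_{e\in E}t(e)\exp(-\varepsilon d(e)).$$

The potential $\Phi_\varepsilon$ is a weighted count of bad triangles that favors those with a short edge. The next three lemmas bound $\mathrm{ALG}$ using $X$, then $X$ by $\Phi$, and then $\Phi$ by $\mathrm{OPT}$.

**Lemma 2.** *Let $S\subseteq W\subseteq V$. Let $F$ be a set of edges of $G[W]$ that meets every bad triangle of $G[W]$, and let $F_S$ consist of the edges of $F$ with an endpoint in $S$. For every arrival order,*

$$\mathrm{ALG}(W)\le\Big(1+\frac{2\alpha}\lambda\Big)|F|+\Big(2+\frac{16\beta}\lambda\Big)|F_S|+X(S).$$

*In particular,*

$$\mathrm{ALG}(W)\le\Big(3+\frac{2\alpha+16\beta}\lambda\Big)\mathrm{OPT}(W)+X(S).\tag{1}$$

**Lemma 3.** *Let $0<\varepsilon\le1/4$, $\beta=2\ln(1/\varepsilon)$ and $\gamma=\exp(-(1-2\varepsilon)\alpha)$. Then*

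$$\mathbb E[X(S)]\le8\big(\gamma^2+\lambda\gamma+2\lambda^2\sqrt\gamma\big)\,\Phi_{\varepsilon\lambda}(G).$$

**Lemma 4.** *For every tournament $G$ and every $0<\varepsilon\le1$,*

$$\text{(a)}\quad\Phi_\varepsilon(G)\le\frac7\varepsilon\,\mathrm{OPT}(V),\qquad\qquad\text{(b)}\quad\Phi_{\varepsilon\lambda}(G)\le\frac{95}{\varepsilon\lambda^3}\,\mathbb E[\mathrm{OPT}(S)].$$

*Proof of Theorem 1.* Take $\varepsilon=1/\ell$ and $\beta=2\ln\ell$, and let

$$\alpha=\frac{\ell+\ln\ell}{1-2/\ell}=\ell+\ln\ell+O(1).$$

Then $\gamma=\exp(-\ell)/\ell$, so $\gamma\le\lambda/\ell$ and $\sqrt\gamma\le1/\ell$. Lemma 3 and Lemma 4(b) give

$$\mathbb E[X(S)]\le8\cdot\frac{4\lambda^2}\ell\cdot\frac{95\,\ell}{\lambda^3}\,\mathbb E[\mathrm{OPT}(S)]=O(1/\lambda)\cdot\mathbb E[\mathrm{OPT}(S)].$$

Both (1) and $\mathrm{OPT}(S)\le\mathrm{OPT}(W)$ hold for every choice the adversary can make. Taking expectations in (1) proves the first claim.

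For the second claim, take $\varepsilon=1/4$, $\beta=2\ln4$ and $\alpha=0$. Lemma 3 and Lemma 4(a) give

$$\mathbb E[X(S)]\le32\,\Phi_{\lambda/4}(G)=O(1/\lambda)\cdot\mathrm{OPT}(V).$$

Now apply (1) with $W=V$. ∎

It remains to prove the three lemmas.

*Proof of Lemma 2.* At most $|F|$ backward edges belong to $F$. We split the others into two kinds.

*Edges inside a cell.* Charge each such edge to an edge $f\in F$ of its triangle from Observation 1. The triangles are distinct, so $f$ is charged at most $t(f)$ times. Since $f$ lies inside a cell, $f\notin F_S$ and $d_S(f)=0$. Hence $t(f)\le2\alpha/\lambda$ unless $f$ is hidden. The number of edges of this kind is thus at most

$$\frac{2\alpha}\lambda|F\setminus F_S|+\sum_{f\text{ hidden}}t(f).\tag{2}$$

*Edges between cells.* The misjudged ones are counted by $X(S)$, so consider the rest. Let $\mathrm{in}(x)$ be the number of edges of $F$ from $S$ to $x$. Let $\mathrm{out}(x)$ be the number from $x$ to $S$.

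Let $e=(u,v)\notin F$ be one of the edges under consideration. Every $w\in S$ that closes $e$ has $(w,u)\in F$ or $(v,w)\in F$. Together with Observation 2, this gives

$$1\le t_S(e)\le\mathrm{in}(u)+\mathrm{out}(v).$$

Charge $e$ to its tail $u$ if $\mathrm{in}(u)\ge\mathrm{out}(v)$, and to its head $v$ otherwise.

Suppose $e$ is charged to its tail. Then $\mathrm{in}(u)\ge1$ and $d_S(e)\le2t_S(e)\le4\,\mathrm{in}(u)$. Since $e$ is not misjudged, $\lambda d(e)\le\alpha_u+4\beta\,\mathrm{in}(u)$. By Lemma 1, the number of edges charged to $u$ as a tail is at most

$$\frac{2\alpha_u+8\beta\,\mathrm{in}(u)}\lambda+1\le\mathrm{in}(u)\,c_u,\qquad\text{where }c_u:=\frac{2\alpha_u+8\beta}\lambda+1.$$

Symmetrically, at most $\mathrm{out}(v)\,c_v$ edges are charged to $v$ as a head.

Now consider $\sum_x(\mathrm{in}(x)+\mathrm{out}(x))\,c_x$. An edge of $F$ with one sampled endpoint appears once, at its unsampled endpoint, where $\alpha_x=\alpha$. An edge with two sampled endpoints appears twice, each time with $\alpha_x=\alpha/2$. The sum is therefore at most

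$$\Big(\frac{2\alpha+16\beta}\lambda+2\Big)|F_S|.\tag{3}$$

Adding $|F|$, (2), (3) and the number of misjudged edges proves the first inequality. For (1), let $F$ be the set of backward edges of an optimal ranking of $W$. ∎

*Proof of Lemma 3.* Put $\theta=1-2\varepsilon\ge1/2$, so that $\exp(-\theta\beta)\le\varepsilon$. Fix an edge $e=(u,v)$, and abbreviate $d=d(e)$ and $d_S=d_S(e)$. For a set $Z$ of at most two vertices, Fact 1 with $\mu=\lambda-2/n$ gives

$$\mathbb E[\varepsilon^{d_S}\mid Z\subseteq S]\le\exp\big(2-(1-\varepsilon)\lambda d\big).$$

By Markov's inequality, for every $h\ge0$,

$$\begin{aligned}\Pr[\lambda d>h+\beta d_S\mid Z\subseteq S]&\le\exp(\theta\lambda d-\theta h)\,\mathbb E[\varepsilon^{d_S}\mid Z\subseteq S]\\&\le8\exp(-\theta h)\exp(-\varepsilon\lambda d).\end{aligned}\tag{4}$$

Taking $Z=\emptyset$ and $h=2\alpha$ shows that $e$ is hidden with probability at most $8\gamma^2\exp(-\varepsilon\lambda d)$.

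If $e$ is misjudged, then for some vertex $w$ that closes $e$, one of the following holds:

- $w\in S$ and $\lambda d>\alpha+\beta d_S$;
- $\{w,x\}\subseteq S$ for some $x\in\{u,v\}$, and $\lambda d>\alpha/2+\beta d_S$.

We have $\Pr[Z\subseteq S]\le\lambda^{|Z|}$. By (4) and a union bound, $e$ is misjudged with probability at most

$$8\,t(e)\big(\lambda\gamma+2\lambda^2\sqrt\gamma\big)\exp(-\varepsilon\lambda d).$$

Summing over all edges proves the lemma. ∎

*Proof of Lemma 4.* (a) The potential is the sum of $\exp(-\varepsilon d(e))$ over all pairs consisting of a bad triangle and one of its edges $e$. Every bad triangle contains a backward edge of a fixed optimal ranking.

Fix such a backward edge $f=(u,v)$, and consider the pairs whose triangle contains $f$. Those with $e=f$ contribute $t(f)\exp(-\varepsilon d(f))\le1/\varepsilon$. In each other pair, $e$ leaves $v$ or enters $u$, and $e$ determines the triangle. By Lemma 1, these pairs contribute at most $6/\varepsilon$. Summing over $f$ proves (a).

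(b) We apply (a) to the tournament $G[S]$, in which the two counts of an edge $e$ are $t_S(e)$ and $d_S(e)$. Suppose $w$ closes $e=(u,v)$. Then

$$\Pr[u,v,w\in S]\ge\frac{s(s-1)(s-2)}{n^3}\ge\frac29\lambda^3.\tag{5}$$

Given this event, each other vertex is sampled with probability at most $\lambda$, so the mean of $d_S(e)$ is at most $1+\lambda d(e)$. By Jensen's inequality, the conditional mean of $\exp(-\varepsilon d_S(e))$ is at least $\frac13\exp(-\varepsilon\lambda d(e))$. Summing over $e$ and $w$ gives

$$\frac2{27}\lambda^3\,\Phi_{\varepsilon\lambda}(G)\le\mathbb E[\Phi_\varepsilon(G[S])]\le\frac7\varepsilon\,\mathbb E[\mathrm{OPT}(S)].\qquad∎$$

### 3.3 All Orders and All Times at Once

The next theorem shows that a typical sample works against all adversaries simultaneously.

**Theorem 2.** *Let $0<\delta<1$. With probability at least $1-\delta$ over $S$, Algorithm 1 satisfies*

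$$\mathrm{ALG}(W)\le O\Big(\frac1\lambda\log\frac2{\lambda\delta}\Big)\cdot\mathrm{OPT}(W)$$

*for every $W$ with $S\subseteq W\subseteq V$ and every arrival order.*

This does not follow from Theorem 1 by Markov's inequality, because $\mathrm{OPT}(S)$ need not be concentrated. For example, if all bad triangles share a vertex, then $\mathrm{OPT}(S)=0$ with probability at least $1-\lambda$. Instead we expose half of the sample first, and use a matching among the edges closed by that half.

*Proof.* Let $\eta=\delta/6$, $\beta=12$ and $\alpha=32\ln(K\lambda^{-4}\eta^{-2})$, where $K$ is a large absolute constant. By (1), it suffices to show that $X(S)\le\mathrm{OPT}(S)$ with probability at least $1-6\eta$.

Split $S$ uniformly at random into $S_1$ and $S_2$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Both sizes are at least $\max\{2,s/3\}$. Let $\Gamma_i$ be the set of edges of $G$ closed by some vertex of $S_i$. Give each edge the weight $\omega(e)=\exp(-\lambda d(e)/16)$, and let $T=\omega(\Gamma_1)+\omega(\Gamma_2)$.

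*Step 1: bounding $T$ by $\mathrm{OPT}(S)$.* Condition on $S_i$, and choose a maximal matching $M$ in $\Gamma_i$. By Lemma 1, the edges at any one vertex have total weight at most $96/\lambda$. The endpoints of $M$ cover $\Gamma_i$, so $\omega(\Gamma_i)\le192|M|/\lambda$.

Let $Y$ be the number of edges of $M$ with both endpoints in $S$. Each of these lies in a bad triangle of $G[S]$. It therefore shares a vertex with a backward edge of a fixed optimal ranking of $S$. Any one edge meets at most two edges of $M$, so $Y\le2\,\mathrm{OPT}(S)$.

Each edge of $M$ lies inside $S$ with conditional probability at least $\lambda^2/18$. The edges are disjoint, so these events are pairwise nonpositively correlated. Hence the conditional variance of $Y$ is at most its conditional mean $\bar Y$. By Chebyshev's inequality, if $\bar Y\ge4/\eta$, then $Y\ge\bar Y/2$ except with probability $\eta$. So, except with probability $\eta$,

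$$\lambda^2|M|/18\le\bar Y\le4\,\mathrm{OPT}(S)+4/\eta.$$

Applying this for $i=1,2$ shows that, except with probability $2\eta$,

$$T=O(\lambda^{-3}\eta^{-1})\cdot(\mathrm{OPT}(S)+1).\tag{6}$$

*Step 2: misjudged edges.* A misjudged edge $e$ lies in $\Gamma_1\cup\Gamma_2$. It also satisfies $\lambda d(e)>\alpha/2$ and $d_S(e)<\lambda d(e)/12$. Markov's inequality and Fact 1, with $\mu=\lambda/3$ and $\rho=\exp(-1)$, give

$$\Pr[d_S(e)<\lambda d(e)/12\mid S_i]\le\exp\Big(\Big(\frac1{12}-\frac{0.63}3\Big)\lambda d(e)\Big)\le\exp(-\lambda d(e)/8).$$

So given $S_i$, each edge $e\in\Gamma_i$ is misjudged with probability at most $\exp(-\alpha/32)\,\omega(e)$. Apply Markov's inequality for each $i$. Except with probability $2\eta$, there are at most $\exp(-\alpha/32)\,T/\eta$ misjudged edges.

*Step 3: hidden edges.* Every hidden edge belongs to the fixed set $H=\{e:\lambda t(e)>2\alpha\}$. By Fact 1 with $\rho=0$, each $e\in H$ satisfies

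$$t(e)\Pr[e\text{ is hidden}]\le d(e)\exp(-\lambda d(e))\le\frac{\exp(-\lambda d(e)/2)}\lambda\le\frac{\exp(-\alpha/32)}\lambda\,\omega(e).$$

Thus, except with probability $\eta$, the hidden edges contribute at most $\exp(-\alpha/32)\,\omega(H)/(\lambda\eta)$ to $X(S)$.

Each $e\in H$ lies outside $\Gamma_1\cup\Gamma_2$ with probability at most $\exp(-2\alpha)$. Apply Markov's inequality to the total weight of such edges. It gives $\omega(H)\le2T$, except with probability $2\exp(-2\alpha)\le\eta$.

*Combining the steps.* With probability at least $1-6\eta$,

$$X(S)\le\frac{3\exp(-\alpha/32)}{\lambda\eta}\,T\le\frac{\mathrm{OPT}(S)+1}2,$$

where the last inequality uses (6) and the choice of $K$. Both $X(S)$ and $\mathrm{OPT}(S)$ are nonnegative integers, so $X(S)\le\mathrm{OPT}(S)$. ∎

### 3.4 Hardness Results

Each hard instance is a *chain* of $N$ gadgets, in which every edge between two gadgets points to the later one. All cycles then lie within gadgets, so $\mathrm{OPT}$ is additive over gadgets. We fix a rational $\lambda\in(0,1)$ and let $N\to\infty$ through values for which $\lambda n$ is an integer.

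**Theorem 3.** *For all sufficiently small $\lambda$, every randomized algorithm has anytime ratio at least $(2\ell-\ln\ell-O(1))/\lambda$. This holds even if the adversary never looks at the rankings, and even if an additive error $o(n)$ is allowed.*

The constant 2 has a simple explanation. Consider a gadget in which a single edge lies in $m$ bad triangles. The sample pays for this edge with probability at most $\lambda^2$, and misses the whole gadget with probability about $\exp(-\lambda m)$. The two probabilities balance at $m=2\ln(1/\lambda)/\lambda$.

*Proof.* Gadget $i$ consists of an edge $a_i\to b_i$ and an acyclic set $C_i$ of $m$ further vertices. An independent fair coin makes it either *straight*, with $a_i\to C_i\to b_i$, or *twisted*, with $b_i\to C_i\to a_i$.

Let $U$ be the set of gadgets disjoint from $S$. The adversary first releases $a_i$ and $b_i$ for all $i\in U$. It then releases $C_i$ for all $i\in U$, and stops.

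After the first stage, the algorithm has ordered each of these pairs without any information about its gadget's type. With probability $1/2$, it has put $a_i$ first in a twisted gadget or $b_i$ first in a straight one. In that case every vertex of $C_i$ has a backward edge to or from $\{a_i,b_i\}$. Hence

$$\mathbb E[\mathrm{ALG}(W)]\ge\frac m2\,\mathbb E|U|.$$

A gadget contributes to $\mathrm{OPT}(W)$ only if it is twisted and $a_i,b_i\in W$. It then contributes at most 1. Hence

$$\mathbb E[\mathrm{OPT}(W)]\le\frac12\big(\mathbb E|U|+\lambda^2N\big).$$

As $N\to\infty$, we have $\mathbb E|U|/N\to q:=(1-\lambda)^{m+2}$. An anytime guarantee for each fixed tournament also holds on average over the types. So the anytime ratio is at least $mq/(q+\lambda^2)$.

Take $m=\lfloor(2\ell-\ln\ell)/\lambda\rfloor$. For small $\lambda$,

$$q\ge\exp\big(-(\lambda+\lambda^2)(m+2)\big)\ge\lambda^2\ell\exp(-O(\lambda\ell))\ge\lambda^2\ell/2.$$

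The ratio is therefore at least $m(1-2/\ell)=(2\ell-\ln\ell-O(1))/\lambda$. Both cost bounds are linear in $n$, so an additive $o(n)$ does not affect the limit. ∎

**Remark.** The same construction shows that Theorem 2 is tight for small $\lambda$ and $\delta$. By Chebyshev's inequality, the gadget counts in the proof lie within $o(N)$ of their means with probability tending to 1. So a ratio of $\Omega(\lambda^{-1}\log(1/\lambda))$ is forced with probability tending to 1. For the dependence on $\delta$, give only the first gadget a random type and make the others straight. With probability at least $q/2-o(1)$, the algorithm pays at least $m$ while $\mathrm{OPT}(W)\le1$. We can keep $q/2>\delta$ with $m=\Omega(\lambda^{-1}\log(1/\delta))$.

The pivot algorithm does much worse. A rare unlucky pivot is harmless on average, but the adversary can see where it occurred and release only those parts of the input.

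**Theorem 4.** *The pivot algorithm has anytime ratio at least $1/(2\lambda^2)$.*

*Proof.* Each gadget has a vertex $x$ and two acyclic sets $B$ and $C$ of size $k$, with $x\to B\to C\to x$. Call the gadget *spoiled* if $S$ meets both $B$ and $C$, and $x$ is the first vertex of the gadget in the random order of $S$.

Pivots from other gadgets send all vertices of a gadget the same way. So in a spoiled gadget, $x$ puts all of $C$ before all of $B$. If the gadget's first pivot lies in $B$ or $C$, and $S$ meets both sets, then some sampled vertex of $B$ precedes a sampled vertex of $C$. The adversary can therefore identify the spoiled gadgets from the ranking of $S$. It releases all their vertices and stops.

Let $p$ be the probability that a given gadget is spoiled. The first sampled vertex of a gadget, if there is one, is uniform among its $2k+1$ vertices. By Fact 1, $S$ misses a given set of at least $k$ vertices with probability at most $\exp(-\lambda k)$. Hence

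$$\frac1{2k+1}-3\exp(-\lambda k)\le p\le\frac1{2k+1}.$$

The algorithm pays at least $k^2$ for each spoiled gadget. The order $x,B,C$ pays $k$ for a spoiled gadget. In any other gadget it pays only for the edges from $C$ to $x$ that lie inside $S$. The ratio is thus at least

$$\frac{pk^2}{pk+\lambda^2k},$$

which tends to $1/(2\lambda^2)$ as $k\to\infty$. ∎

## 4 Departure Model

Players also leave a leaderboard. In this section, the adversary may permanently remove any present vertex outside $S$. Both costs are measured on the set $W\supseteq S$ present when it stops. Records of departed vertices are kept, so a new arrival can still be compared with them.

**Theorem 5.** *For $\lambda\le1/2$, the optimal anytime ratio with departures is $\Theta(1/\lambda^3)$. It is attained by running Algorithm 1 and omitting departed vertices from its output.*

*Proof.* *Upper bound.* Let $W'$ be the set of all vertices that have ever been present, and let $F$ be the set of backward edges of an optimal ranking of $V$. Apply Lemma 2 to $W'$ and the edges of $F$ inside $W'$, with $\alpha=0$ and $\beta=2\ln4$. This gives

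$$\mathrm{ALG}(W)\le\mathrm{ALG}(W')\le|F|+O(1/\lambda)\,|F_S|+X(S).$$

The set $F$ is fixed in advance, so $\mathbb E|F_S|\le2\lambda|F|$. Lemma 3 and Lemma 4(b), with $\varepsilon=1/4$, now give

$$\mathbb E[\mathrm{ALG}(W)]\le O(1)\cdot\mathrm{OPT}(V)+O(\lambda^{-3})\cdot\mathbb E[\mathrm{OPT}(S)].$$

The pivot analysis of Ailon, Charikar, and Newman (2008) shows that the bad triangles of any tournament can be given nonnegative weights with two properties. The triangles through any one edge have total weight at most 1, and all triangles together have weight at least $\mathrm{OPT}(V)/3$.

The weight of the triangles inside $S$ is then at most $\mathrm{OPT}(S)$. By (5), $\mathbb E[\mathrm{OPT}(S)]\ge\frac2{27}\lambda^3\,\mathrm{OPT}(V)$. This completes the upper bound.

*Lower bound.* Take a chain of $N$ bad triangles. The adversary releases each triangle that is disjoint from $S$. It finds a backward edge of that triangle in the algorithm's ranking, and removes the third vertex.

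The algorithm pays at least $((1-\lambda)^3-o(1))N$ in expectation. The only remaining cycles are the triangles contained in $S$, so $\mathbb E[\mathrm{OPT}(W)]\le\lambda^3N$. ∎

## 5 Conclusion

A random sample is enough to keep an online ranking competitive at every moment. Compared with judging only the final ranking, the price is a factor $\Theta(\log(1/\lambda))$, and the optimal ratio is $(2+o(1))\ln(1/\lambda)/\lambda$. Our algorithm attains it by using the sampled vertices as voters, where the earlier algorithm used them as pivots.

Two questions remain open. The first is the exact second-order term, where our bounds differ by $O(\lambda^{-1}\log\log(1/\lambda))$. The second is whether correlation clustering has the same anytime ratio. Lemma 1 has no direct analogue there, since all vertices of a large clique can have the same neighborhood.
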